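# The Exact Value of Transduction in Adversarial Classification: Couplings, Packings and Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transductive defense sees a whole batch of perturbed test inputs before it labels any of them. Many such defenses have been proposed and broken, and it has remained unclear how much they can gain against an adversary who knows them. We determine their optimal accuracy for every data distribution, norm and radius. It is the value of a three-stage problem involving a single example. No batch size exceeds this value, and one deterministic learner approaches it for all distributions. For finite distributions, we rewrite the value as a packing problem that lies between set packing and fractional set packing on the conflict hypergraph. Transduction gains nothing with two classes, nor on the minimal structures that make randomization useful. With $K\ge3$ classes, however, it can raise the optimal accuracy from nearly $1/K$ to nearly $1/2$ without any randomness, and no finite distribution allows a larger gain.

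## 1 INTRODUCTION

The theory of adversarial examples mostly studies *inductive* classifiers, which label each input on its own. Their optimal robust accuracy is well understood through optimal transport and linear programming (Feige et al., 2018; Bhagoji et al., 2019; Pydi and Jog, 2021; García Trillos et al., 2023; Dai et al., 2023). *Transductive* defenses instead adapt the classifier to the batch of unlabeled, possibly perturbed inputs it has to label (Wu et al., 2020; Wang et al., 2021).

The evidence on these defenses points both ways. Adaptive attacks have removed most of their reported gains (Chen et al., 2022; Croce et al., 2022). On the theoretical side, transduction provably helps when labeled data are scarce (Chen et al., 2021), and it gives strong guarantees when abstention is allowed (Goldwasser et al., 2020). Montasser et al. (2022) obtain improved learning bounds and raise the question of whether robust transduction is easier than robust induction. These results leave open the most basic form of that question, in which data are plentiful and every input must be labeled:

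**What robust accuracy can a transductive defense achieve against an adversary who knows it, and when does this exceed the accuracy of the best inductive classifier?**

We answer this question exactly. Our starting point is the analysis of randomization by Gnecco Heredia et al. (2025). They express the benefit of hidden randomness as the gap between two packing problems on a conflict hypergraph, identify the structures responsible for this gap, and realize extremal graphs as data distributions. We show that transduction corresponds to a third packing problem, lying between their two.

**Contribution 1: An exact formula.** For every Borel distribution, we compute the optimal accuracy over all batch sizes and all deterministic defenses (Section 3). A defense may depend on the batch in an arbitrarily complicated way, but it can do no better than adapting to the distribution of the perturbed inputs.

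**Contribution 2: Structures on which transduction is useless.** Odd holes, odd anti-holes and cliques that are not hyperedges are what allow randomization to help. We prove that transduction obeys the rounded packing inequalities of the minimal such structures (Section 4). This gives necessary conditions for a positive gain.

**Contribution 3: The largest possible gain.** When perturbation balls overlap only in pairs, the worst-case transductive accuracy is given by the cuts of the conflict graph. We deduce that the supremum of the gain over finite $K$-class distributions is exactly $1/2-1/K$ (Section 5). The batch size needed to approach it depends on neither $K$ nor the dimension.

## 2 PRELIMINARIES

**Notations.** Let $\mathcal X=\mathbb R^d$ with any norm, $\mathcal Y=[K]=\{1,\dots,K\}$ with $K\ge 2$, and $\mathcal Z=\mathcal X\times\mathcal Y$. Fix $\epsilon>0$, and let $B(x,\epsilon)$ be the closed ball around $x$. The data distribution $\mu$ is a Borel probability measure on $\mathcal Z$. We write $\Delta(E)$ for the set of probability vectors on a finite set $E$, and $q(C)=\sum_{i\in C}q_i$ for a vector $q$.

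**Adversarial classification: transductive setting.** A *batch classifier* is a Borel map $F:\mathcal X^n\to\mathcal Y^n$. Nature draws $n$ independent examples $(X_j,Y_j)$ from $\mu$. The adversary sees $F$ and all the examples, and moves each input by at most $\epsilon$. The accuracy of $F$ is

$$
\mathcal A(F)=\mathbb E\Big[\min_{u_j\in B(X_j,\epsilon),\ j\in[n]}\ \frac1n\sum_{j=1}^n\mathbb 1\{F_j(u_1,\dots,u_n)=Y_j\}\Big].
$$

The integrand is universally measurable, since its sublevel sets are projections of Borel sets. Let $\mathcal A_n=\sup_F\mathcal A(F)$, where $F$ may depend on $\mu$. Then $\mathcal A_1$ is the optimal adversarial accuracy of deterministic inductive classifiers.

Upper bounds on $\mathcal A_n$ also apply to defenses that use an independent training sample or a random seed known to the adversary. Once these are fixed, such a defense is a batch classifier.

**Transduction gap.** We study

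$$
\mathrm{tg}(\mu,\epsilon)=\sup_{n\ge1}\mathcal A_n-\mathcal A_1 .
$$

**Illustration.** Let $\mu$ be uniform on the canonical basis of $\mathbb R^4$, with four distinct labels, the $\ell_2$ norm and $\epsilon=1/\sqrt2$. Every two balls meet and no three do, so $\mathcal A_1=1/4$. Consider

$$
\begin{pmatrix}1&1&1&0\\1&0&0&1\\0&1&0&1\\0&0&1&1\end{pmatrix}.
$$

Every $2\times2$ submatrix contains a zero. Given two perturbed inputs, choose for each a pair of labels that contains all the possible ones. Find a zero in the resulting submatrix and answer with the opposite corner. Whenever the true pair of labels is one of the nine entries equal to $1$, at least one answer is correct. Hence $\mathcal A_2\ge9/32>\mathcal A_1$.

## 3 COMPUTING THE TRANSDUCTION GAP

### 3.1 An exact formula for arbitrary distributions

Let $\mathcal N$ be the set of laws of random inputs $U$ that can be coupled with $(X,Y)\sim\mu$ so that $\|U-X\|\le\epsilon$ almost surely. For $\nu\in\mathcal N$, let $\mathcal L(\nu)$ be the set of laws on $\mathcal X\times\mathcal Y$ with first marginal $\nu$. For $\rho\in\mathcal L(\nu)$, let $\Pi(\rho)$ be the set of laws of $(X,Y,U,L)$ such that

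$$
(X,Y)\sim\mu,\qquad (U,L)\sim\rho,\qquad \|U-X\|\le\epsilon\ \text{ almost surely}.
$$

Define

$$
M(\mu,\epsilon)=\inf_{\nu\in\mathcal N}\ \sup_{\rho\in\mathcal L(\nu)}\ \min_{\pi\in\Pi(\rho)}\ \pi(Y=L).\tag{1}
$$

In words, the adversary first announces the distribution of perturbed inputs. The defender then labels this distribution. Finally, the adversary decides which clean example produced which labeled input.

**Theorem 1.** *For every norm, every $\epsilon>0$ and every Borel distribution $\mu$, the following hold.*

*a) For every $n$, we have $\mathcal A_n\le M(\mu,\epsilon)$.*

*b) There is a deterministic learner, the same for all $\mu$, whose expected accuracy with $m$ independent clean training examples and batch size $n$ tends to $M(\mu,\epsilon)$ as $\min(m,n)\to\infty$.*

*Consequently, $\lim_n\mathcal A_n=\sup_n\mathcal A_n=M(\mu,\epsilon)$ and $\mathrm{tg}(\mu,\epsilon)=M(\mu,\epsilon)-\mathcal A_1$.*

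**Proof technique.** The difficulty in a) is that moving one input may change every prediction. We therefore build the attack backwards. We first draw the *perturbed* batch from $\nu^{\otimes n}$, which fixes all the predictions. We then replace the perturbed inputs by clean examples one at a time, keeping the current tuple independent at every step. At the end, the clean batch has law exactly $\mu^{\otimes n}$.

For b), the learner considers all clean batches that could have produced the observed one and that resemble the training sample. It returns the labeling with the best worst-case accuracy over these. Both proofs are in Appendix A.

**Special case of $K=2$.** The binary minimax theorem (Pydi and Jog, 2021; Frank and Niles-Weed, 2023, Theorem 1) provides $(X,Y,U)$ with $(X,Y)\sim\mu$ and $\|U-X\|\le\epsilon$ such that the Bayes accuracy of predicting $Y$ from $U$ equals $\mathcal A_1$. In (1), take $\nu$ to be the law of $U$, and draw $L$ independently of $(X,Y)$ given $U$. This gives $M\le\mathcal A_1$, so the binary transduction gap is always zero.

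### 3.2 Conflict hypergraph, overlap sets

From now on, $\mu$ is concentrated on points $(x_i,y_i)$, $i\in V=[N]$, with weights $\omega\in\Delta(V)$. The *overlap set* of an input $u$ is $e(u)=\{i:u\in B(x_i,\epsilon)\}$. Let $\mathcal E$ be the family of nonempty overlap sets.

The *conflict hypergraph* (Dai et al., 2023) has as hyperedges the nonempty subsets of overlap sets whose labels are distinct. Its hyperedges of size two form the *conflict graph* $G$. A *packing* is an independent set of $G$. Let $\mathrm{IP}(\omega)$ be the largest weight of a packing, and let

$$
\mathrm{FP}(\omega)=\max\{\omega^Tq:\ q\ge0,\ q(h)\le1\text{ for every hyperedge }h\}.
$$

It is known that $\mathcal A_1=\mathrm{IP}(\omega)$, and that $\mathrm{FP}(\omega)$ is the optimal accuracy of inductive classifiers whose randomness is hidden from the adversary (Dai et al., 2023; Gnecco Heredia et al., 2025, Section 3; see also Feige et al., 2018).

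### 3.3 Penalized packings and transductive accuracy

For $\varphi\in\mathbb R^V$, $e\in\mathcal E$ and $\nu\in\Delta(\mathcal E)$, define

$$
c_e(\varphi)=\min_{k\in[K]}\max_{i\in e}\big(\varphi_i-\mathbb 1\{y_i=k\}\big),\qquad
g(\nu,\varphi)=\omega^T\varphi-\sum_{e\in\mathcal E}\nu_e\,c_e(\varphi),
$$

and

$$
\mathrm{TP}(\omega)=\min_{\nu\in\Delta(\mathcal E)}\ \sup_{\varphi\in\mathbb Z^V}\ g(\nu,\varphi).\tag{2}
$$

To interpret (2), let $\varphi$ be the indicator of a set $Q$. Then $c_e(\varphi)=1$ if $Q\cap e$ contains two different labels, and $c_e(\varphi)\le0$ otherwise. An inductive classifier can only protect a set without conflicts. A batch classifier can try to protect any set, and it pays for each conflict only as often as that conflict appears in the batch.

**Theorem 2.** *For every finite distribution, $M(\mu,\epsilon)=\mathrm{TP}(\omega)$. Moreover, the following batch classifier has accuracy at least $\mathrm{TP}(\omega)-N^{3/2}/\sqrt n$.*

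1. *Compute the empirical distribution $\hat\nu$ of $e(u_1),\dots,e(u_n)$.*
2. *Choose $\varphi\in\{0,\dots,N-1\}^V$ maximizing $g(\hat\nu,\varphi)$.*
3. *Label each $u_j$ with a class attaining the minimum in $c_{e(u_j)}(\varphi)$.*

The proof is in Appendix A.3.

## 4 LINK BETWEEN THE CONFLICT HYPERGRAPH AND THE TRANSDUCTION GAP

Gnecco Heredia et al. (2025) show that $\mathrm{FP}>\mathrm{IP}$ for some weights exactly when $G$ contains an odd hole, an odd anti-hole, or a clique that is not a hyperedge. We now examine the effect of these structures on transduction.

### 4.1 Rounded inequalities for transduction

**Definition 1.** A set $C\subseteq V$ is an *obstruction of rank $s$* in each of the following cases.

- It is the vertex set of a cycle of length $2s+1$ in $G$.
- We have $s=2$, and $C$ induces the complement of an odd cycle of length at least five, all of whose cliques are hyperedges.
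- We have $s=1$ and $|C|\ge3$, and every nonempty proper subset of $C$ is a hyperedge.

Let $\mathrm{OP}(\omega)$ be the value of the fractional packing problem with the added constraint $q(C)\le s$ for every obstruction $C$ of rank $s$.

**Theorem 3.** *For every finite distribution,*

$$
\mathrm{IP}(\omega)\le\mathrm{TP}(\omega)\le\mathrm{OP}(\omega)\le\mathrm{FP}(\omega).
$$

The middle inequality uses the fact that $\varphi$ is integral in (2), which allows a rounding argument in the style of Chvátal (1973). The proofs for this section are in Appendix B.

### 4.2 Necessary structures for a positive gap

A graph is *t-perfect* if the convex hull of its independent sets is described by $0\le q\le1$, the edge inequalities and the odd cycle inequalities. Graphs without a $K_4$ minor are t-perfect (Boulala and Uhry, 1979).

**Corollary 1.** *If $\mathrm{tg}(\mu,\epsilon)>0$, then $G$ is not t-perfect, and in particular it has a $K_4$ minor. The gap is also zero for the uniform distribution on an odd hole, on an odd anti-hole whose cliques are hyperedges, or on a minimal clique that is not a hyperedge.*

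For example, hidden randomness raises the accuracy on a uniformly weighted five-cycle from $2/5$ to $1/2$, whereas no batch classifier exceeds $2/5$. A strict loss of this kind always occurs when conflicts are pairwise.

**Corollary 2.** *Suppose that every hyperedge has at most two vertices. If $\mathrm{IP}(\omega)<\mathrm{FP}(\omega)$, then $\mathrm{TP}(\omega)<\mathrm{FP}(\omega)$.*

## 5 THE TRANSDUCTION GAP CAN APPROACH $1/2-1/K$

### 5.1 Transductive accuracy and cuts

Call the support *pairwise* if every overlap set is a singleton or an edge of $G=(V,E)$, and $E\ne\emptyset$. Let $\partial Q$ be the set of edges with exactly one end in $Q$, and put

$$
\kappa(G)=\min_{\nu\in\Delta(E)}\ \max_{Q\subseteq V}\ \nu(\partial Q).
$$

This is the reciprocal of the fractional cut-covering number of $G$ (Šámal, 2015).

**Theorem 4.** *On a pairwise support,*

$$
\min_{\omega\in\Delta(V)}\mathrm{TP}(\omega)=\frac{\kappa(G)}2 .
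$$

*If $G$ is regular and edge-transitive, the minimum is attained by uniform weights and equals $\mathrm{maxcut}(G)/(2|E|)$.*

Gnecco Heredia et al. (2025) consider the uniform distribution on the canonical basis of $\mathbb R^K$, with distinct labels, the $\ell_2$ norm and $\epsilon=1/\sqrt2$. This support is pairwise and its conflict graph is complete, so the three optimal accuracies are as follows.

| Inductive, deterministic | Transductive, deterministic | Inductive, hidden randomness |
|:-:|:-:|:-:|
| $\dfrac1K$ | $\dfrac{\lfloor K^2/4\rfloor}{K(K-1)}$ | $\dfrac12$ |

On this example the transduction gap is positive exactly when $K\ge4$, and it tends to $1/4$.

### 5.2 Large gaps from almost bipartite graphs

Theorem 4 suggests looking for graphs that have small independent sets, yet admit a random cut containing each edge with probability close to one. Nearly antipodal pairs in the Boolean cube provide such graphs.

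**Theorem 5.** *Every finite $K$-class distribution satisfies $\mathrm{tg}(\mu,\epsilon)\le1/2-1/K$. Conversely, fix $K\ge3$, an $\ell_p$ norm with $p\in[1,\infty]$, $\epsilon>0$ and $\delta\in(0,1/3)$. There exist $d$ and a finite distribution on $\mathbb R^d\times[K]$ such that*

$$
\mathcal A_1\le\frac1K+\delta\qquad\text{and}\qquad\mathcal A_n\ge\frac12-\delta\quad\text{for all }n\ge n_0,
$$

*where $n_0=O(\delta^{-2}\log(1/\delta))$ depends only on $\delta$.*

The proofs of Theorems 4 and 5 are in Appendix C.

## 6 DISCUSSIONS & RELATED WORK

The optimal inductive accuracy is a limit for transductive defenses when there are two classes, but not when there are three or more. Formula (1) gives the correct limit in every case.

**Closely related work.** The threat model follows Chen et al. (2022) and Montasser et al. (2022). We are not aware of an earlier determination of its optimal accuracy. The plan of comparing packing problems, isolating obstructions and realizing graphs as distributions comes from Gnecco Heredia et al. (2025), who treat inductive classifiers only.

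Constructing a coupling one coordinate at a time is a classical device in transportation inequalities (Marton, 1996). Using empirical frequencies to constrain a strategic agent is familiar from linked mechanisms (Jackson and Sonnenschein, 2007) and credible persuasion (Lin and Liu, 2024). Graphs of nearly antipodal cube vertices are standard integrality gap examples for vertex cover (Kleinberg and Goemans, 1998). The upper bound in Theorem 5 combines Theorem 3 with the rounding of Hochbaum (1983).

**Open problems.** Our results concern achievable accuracy. They do not settle whether transduction reduces the sample complexity of robustly learning a given hypothesis class, and the general defenses of Theorems 1 and 2 are not computationally efficient. We also do not know whether every pairwise support whose conflict graph is not t-perfect has a positive gap for some weights.

## A SUPPLEMENTARY MATERIAL FOR SECTION 3: COMPUTING THE TRANSDUCTION GAP

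Spaces of probability measures carry the weak topology. Besides the theorems of Prokhorov and Skorokhod, we use two standard facts about Polish spaces.

- **Transfer** (Kallenberg, 2002, Theorem 6.10). If the first marginal of a law $\gamma$ is the law of a random element $R$, then on an extension of the probability space there is $R'$ with $(R,R')\sim\gamma$.
- **Selection** (Kechris, 1995, Theorem 18.18). A Borel subset of a product whose vertical sections are nonempty and compact contains the graph of a Borel map.

For $\nu\in\mathcal N$ and $\rho\in\mathcal L(\nu)$, the set $\Pi(\rho)$ is nonempty by transfer. It is tight because its marginals are fixed, and closed because the constraint $\|u-x\|\le\epsilon$ is closed. It is therefore compact. The map $\pi\mapsto\pi(Y=L)$ is continuous because labels are discrete. We can thus define

$$
v(\rho)=\min_{\pi\in\Pi(\rho)}\pi(Y=L),\qquad b(\nu)=\sup_{\rho\in\mathcal L(\nu)}v(\rho),
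$$

so that $M=\inf_{\nu\in\mathcal N}b(\nu)$.

### A.1 Proof of Theorem 1 a)

Fix $\nu\in\mathcal N$ and a batch classifier $F$. The space $\mathcal L(\nu)$ is closed, hence Polish. The set

$$
\{(\rho,\pi):\ \rho\in\mathcal L(\nu),\ \pi\in\Pi(\rho),\ \pi(Y=L)\le b(\nu)\}
$$

is closed and has nonempty compact sections over $\mathcal L(\nu)$. Let $\rho\mapsto\pi_\rho$ be a Borel selection.

Draw $U_1,\dots,U_n$ independently from $\nu$, and set $L_j=F_j(U_1,\dots,U_n)$. We construct $Z_j=(X_j,Y_j)$ for $j=1,\dots,n$ in turn, so that

$$
(Z_1,\dots,Z_j,U_{j+1},\dots,U_n)\sim\mu^{\otimes j}\otimes\nu^{\otimes(n-j)},\tag{3}
$$

$$
\|X_j-U_j\|\le\epsilon\ \text{ almost surely},\qquad\mathbb P(Y_j=L_j)\le b(\nu).\tag{4}
$$

Property (3) holds for $j=0$. Assume that it holds for $j-1$, and put

$$
W=(Z_1,\dots,Z_{j-1},U_{j+1},\dots,U_n).
$$

Let $\rho_w$ be a regular conditional law of $(U_j,L_j)$ given $W=w$. By the induction hypothesis, $U_j$ has law $\nu$ and is independent of $W$. Hence $\rho_w\in\mathcal L(\nu)$ for almost every $w$.

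Consider the probability measure

$$
\mathbb P_W(dw)\,\pi_{\rho_w}(dz,du,d\ell).
$$

Its $(w,u,\ell)$-marginal is the law of $(W,U_j,L_j)$. By transfer, we can add a variable $Z_j$ such that $(W,Z_j,U_j,L_j)$ has this measure as its law. The joint law of the variables already defined is unchanged.

Every $\pi_{\rho_w}$ has $z$-marginal $\mu$. Thus $Z_j$ has law $\mu$ and is independent of $W$, which proves (3). Property (4) holds conditionally on $W$ by the choice of $\pi_{\rho_w}$, and hence unconditionally.

After $n$ steps, $(Z_1,\dots,Z_n)\sim\mu^{\otimes n}$, and $(U_1,\dots,U_n)$ is almost surely an admissible perturbation of this batch. Therefore

$$
\mathcal A(F)\le\frac1n\sum_{j=1}^n\mathbb P(L_j=Y_j)\le b(\nu).
$$

Taking the infimum over $\nu$ completes the proof. ∎

### A.2 Proof of Theorem 1 b)

Choose continuous functions $h_1,h_2,\dots:\mathcal Z\to[0,1]$ that determine weak convergence of probability measures, and define the metric

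$$
D(\alpha,\beta)=\sum_{a\ge1}2^{-a}\Big|\int h_a\,d\alpha-\int h_a\,d\beta\Big|.
$$

Write $\hat\mu_z$ for the empirical law of a tuple $z$. If $z$ has $n$ independent entries, not necessarily identically distributed, then each $\int h_a\,d\hat\mu_z$ has variance at most $1/(4n)$. Hence

$$
\mathbb E\,D(\hat\mu_z,\mathbb E\hat\mu_z)\le\frac1{2\sqrt n}.\tag{5}
$$

**Lemma 1.** *Let $u^r\in\mathcal X^{n_r}$ with $n_r\to\infty$, and suppose that the empirical laws $\nu_r$ of $u^r$ converge to $\nu$. For every law $\rho$ on $\mathcal Z$ with first marginal $\nu$, there are labelings $\ell^r\in\mathcal Y^{n_r}$ such that the empirical laws of $(u^r_j,\ell^r_j)_j$ converge to $\rho$.*

*Proof.* By Skorokhod's theorem and transfer, there are $U_r\sim\nu_r$ and $(U,L)\sim\rho$ with $U_r\to U$ almost surely. The law $\rho_r$ of $(U_r,L)$ then converges to $\rho$. Draw each $\ell^r_j$ independently from the law of $L$ given $U_r=u^r_j$. The expected empirical law of the pairs is $\rho_r$. By (5), some outcome lies within $1/(2\sqrt{n_r})$ of $\rho_r$. ∎

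**Definition of the learner.** Let $\sigma\in\mathcal Z^m$ be the training sample, and let $\eta=\min(m,n)^{-1/4}$. Say that $z=(x_j,y_j)_{j\le n}$ *explains* $u\in\mathcal X^n$ if

$$
\|x_j-u_j\|\le\epsilon\ \text{ for all }j\qquad\text{and}\qquad D(\hat\mu_z,\hat\mu_\sigma)\le\eta .
$$

The *score* of a labeling $\ell\in\mathcal Y^n$ is the minimum of $\frac1n\sum_j\mathbb 1\{\ell_j=y_j\}$ over all explanations of $u$, or $1$ if there is none. The learner returns the lexicographically first labeling of maximal score.

For fixed $\ell$ and $a<1$, the set of $(\sigma,u)$ at which the score is at most $a$ is closed, because closed balls are compact. The learner is therefore Borel.

**Lemma 2.** *For every $\delta>0$, the following holds once $\min(m,n)$ is large enough. If $D(\hat\mu_\sigma,\mu)\le\eta/2$ and $u$ has an explanation, then some labeling has score at least $M-\delta$.*

*Proof.* Otherwise there is a sequence of counterexamples $(\sigma^r,u^r)$ with $\min(m_r,n_r)\to\infty$. Every explanation of $u^r$ has empirical law within $3\eta_r/2$ of $\mu$. So, for any choice of explanations, these laws converge to $\mu$ and are tight.

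Choose one explanation for each $r$. Since inputs move by at most $\epsilon$, the joint empirical laws of the explanation and $u^r$ are tight. Along a subsequence, they converge to a coupling of $\mu$ with some law $\nu$, concentrated on $\{\|u-x\|\le\epsilon\}$. Hence $\nu\in\mathcal N$, and the empirical laws of $u^r$ converge to $\nu$.

Choose $\rho\in\mathcal L(\nu)$ with $v(\rho)>M-\delta$, and take the labelings $\ell^r$ of Lemma 1. Each has score below $M-\delta$, as witnessed by some explanation $z^r$. The empirical laws of $(z^r_j,u^r_j,\ell^r_j)_j$ are tight. Any limit point $\pi$ belongs to $\Pi(\rho)$ and satisfies $\pi(Y=L)\le M-\delta$. This contradicts the choice of $\rho$. ∎

**Conclusion.** By (5) and Markov's inequality, with probability at least $1-2\eta$ the empirical laws of the training sample and of the clean test batch are both within $\eta/2$ of $\mu$. On this event, the clean batch explains each of its admissible perturbations. By Lemma 2, the learner is then correct on a fraction at least $M-\delta$ of the batch, whatever the attack.

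The expected accuracy is thus at least $M-\delta-2\eta$ for large $\min(m,n)$. By part a), it is at most $\mathcal A_n\le M$. This proves b), and taking $m=n$ gives $\mathcal A_n\to M$. ∎

### A.3 Proof of Theorem 2

**Reduction to a finite problem.** Call $\bar\nu\in\Delta(\mathcal E)$ *feasible* if it can be coupled with $\omega$ on the pairs $(i,e)$ with $i\in e$. The feasible vectors are exactly the images of the laws $\nu\in\mathcal N$ under $u\mapsto e(u)$. Indeed, a feasible vector lifts to an element of $\mathcal N$ by choosing one input for each overlap set.

Fix $\nu\in\mathcal N$ with image $\bar\nu$. As $\rho$ ranges over $\mathcal L(\nu)$, its image $\bar\rho$ ranges over all laws on $\mathcal E\times[K]$ with first marginal $\bar\nu$.

The value $v(\rho)$ is that of the finite transportation problem from $\omega$ to $\bar\rho$ in which $i$ may be sent to $(e,k)$ when $i\in e$, at cost $\mathbb 1\{y_i=k\}$. To see this, note that every element of $\Pi(\rho)$ induces such a plan. Conversely, every plan lifts to $\Pi(\rho)$ by drawing $U$ from $\rho$ conditionally on $(e(U),L)$.

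**Duality.** Linear programming duality gives

$$
v(\rho)=\sup_{\varphi\in\mathbb R^V}\Big[\omega^T\varphi-\sum_{e,k}\bar\rho(e,k)\max_{i\in e}\big(\varphi_i-\mathbb 1\{y_i=k\}\big)\Big].
$$

Taking the supremum over $\bar\rho$ and exchanging the two suprema yields $b(\nu)=\sup_{\varphi\in\mathbb R^V}g(\bar\nu,\varphi)$. If $\bar\nu$ is not feasible, the same duality shows that this last supremum is $+\infty$. Hence $M=\inf_{\bar\nu\in\Delta(\mathcal E)}\sup_{\varphi\in\mathbb R^V}g(\bar\nu,\varphi)$. The infimum is attained by lower semicontinuity.

**Integrality.** Let $\theta$ be uniform on $[0,1)$. The map $a\mapsto\lfloor a+\theta\rfloor$ is nondecreasing, commutes with integer shifts, and has expectation $a$. Applying it to each coordinate gives $c_e(\lfloor\varphi+\theta\rfloor)=\lfloor c_e(\varphi)+\theta\rfloor$, and so $\mathbb E\,g(\bar\nu,\lfloor\varphi+\theta\rfloor)=g(\bar\nu,\varphi)$. Integer vectors therefore suffice, and $M=\mathrm{TP}(\omega)$.

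**Bounded range.** Let $\bar\nu$ be feasible, and suppose that two consecutive values $a<a'$ taken by $\varphi\in\mathbb Z^V$ differ by at least $2$. Subtract $1$ from $\varphi$ on $Q=\{i:\varphi_i\ge a'\}$.

If $e$ meets $Q$, every maximum in the definition of $c_e$ is attained in $Q$ both before and after the change, so $c_e$ decreases by $1$. Otherwise $c_e$ is unchanged. Thus $g$ changes by $\bar\nu\{e:e\cap Q\ne\emptyset\}-\omega(Q)$, which is nonnegative by feasibility.

Adding a constant to $\varphi$ leaves $g$ unchanged. For feasible $\bar\nu$, the supremum is therefore attained in $\{0,\dots,N-1\}^V$.

**The batch classifier.** Inputs with $e(u)=\emptyset$ never occur, so the classifier may be defined arbitrarily on batches containing them. Fix a clean batch with empirical weights $\hat\omega$ and an attack with empirical overlap distribution $\hat\nu$. Put $\xi=\|\hat\omega-\omega\|_1$.

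Apply to $\omega$ the empirical transition kernel $i\mapsto e$ of the attack, sending each unobserved $i$ to $e(x_i)$. This gives a feasible $\bar\nu$ with $\|\bar\nu-\hat\nu\|_1\le\xi$. On $\{0,\dots,N-1\}^V$ we have $c_e\in[-1,N-1]$, so $g(\bar\nu,\cdot)$ and $g(\hat\nu,\cdot)$ differ by at most $N\xi/2$. The selected $\varphi$ thus satisfies

$$
g(\hat\nu,\varphi)\ge\mathrm{TP}(\omega)-N\xi/2 .
$$

If example $i$ is observed with overlap set $e$, it receives a label $k$ with $\mathbb 1\{y_i=k\}\ge\varphi_i-c_e(\varphi)$. The fraction of correct labels is therefore at least

$$
\hat\omega^T\varphi-\sum_e\hat\nu_ec_e(\varphi)\ \ge\ g(\hat\nu,\varphi)-N\xi/2\ \ge\ \mathrm{TP}(\omega)-N\xi .
$$

Finally, $\mathbb E\xi\le\sum_i\sqrt{\omega_i/n}\le\sqrt{N/n}$. ∎

## B SUPPLEMENTARY MATERIAL FOR SECTION 4: THE CONFLICT HYPERGRAPH AND THE TRANSDUCTION GAP

For each hyperedge $h$, fix an overlap set $e_h\supseteq h$. Let $k$ attain the minimum in $c_{e_h}(\varphi)$. Then $\varphi_i-c_{e_h}(\varphi)\le\mathbb 1\{y_i=k\}$ for all $i\in h$. The labels in $h$ are distinct, so

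$$
\varphi(h)-|h|\,c_{e_h}(\varphi)\le1.\tag{6}
$$

A *block* is either a hyperedge, to which we assign rank $1$, or an obstruction together with its rank.

**Lemma 3.** *Let $C$ be a block of rank $s$.*

*a) There are overlap sets $e_1,\dots,e_{|C|}$ such that $\varphi(C)-\sum_jc_{e_j}(\varphi)\le s$ for all $\varphi\in\mathbb Z^V$.*

*b) For every $i\in C$, the set $C\setminus\{i\}$ is a disjoint union of at most $s$ hyperedges.*

*Proof.* For a hyperedge, a) is (6) and b) is immediate.

For an obstruction, there is $r\ge2$ with $|C|=rs+1$, together with a family $\mathcal H$ of $|C|$ hyperedges of size $r$ inside $C$ that covers each vertex exactly $r$ times.

- For an odd cycle, take $r=2$ and the edges of the cycle. Removing a vertex leaves a path with a perfect matching of $s$ edges.
- For the complement of the cycle on $\mathbb Z_{2r+1}$, take the translates of $\{0,2,\dots,2r-2\}$. Removing $0$ leaves the hyperedges $\{1,3,\dots,2r-1\}$ and $\{2,4,\dots,2r\}$. The other vertices are symmetric.
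- In the third case, take $r=|C|-1$ and all subsets of size $r$. Removing a vertex leaves one hyperedge.

This proves b). For a), inequality (6) gives

$$
\varphi(C)-\sum_{h\in\mathcal H}c_{e_h}(\varphi)=\frac1r\sum_{h\in\mathcal H}\big(\varphi(h)-r\,c_{e_h}(\varphi)\big)\le\frac{|C|}r=s+\frac1r .
$$

The left side is an integer, so it is at most $s$. ∎

**Proof of Theorem 3.** Theorems 1 and 2 give $\mathrm{IP}=\mathcal A_1\le\mathrm{TP}$, and $\mathrm{OP}\le\mathrm{FP}$ holds by definition. It remains to prove $\mathrm{TP}\le\mathrm{OP}$.

By linear programming duality, there are weights $\lambda_C\ge0$ on the blocks, whose ranks we denote by $s_C$, such that

$$
\sum_C\lambda_Cs_C=\mathrm{OP}(\omega),\qquad\sum_{C\ni i}\lambda_C\ge\omega_i\quad\text{for all }i .
$$

Among these optimal dual solutions, choose one minimizing $\sum_C\lambda_C|C|$.

Suppose that the constraint at some $i$ is strict, and take a block $C\ni i$ with $\lambda_C>0$. Remove a small weight from $C$ and add it to each hyperedge of the partition in Lemma 3 b). This preserves feasibility, does not increase the cost, and decreases $\sum_C\lambda_C|C|$. This is a contradiction, so every constraint is an equality. In particular, $\sum_C\lambda_C|C|=1$.

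For each block $C$, put mass $\lambda_C$ on each of the $|C|$ overlap sets from Lemma 3 a), counted with multiplicity. The total is a probability vector $\nu$. For every $\varphi\in\mathbb Z^V$, summing the inequalities of Lemma 3 a) with weights $\lambda_C$ gives $g(\nu,\varphi)\le\sum_C\lambda_Cs_C=\mathrm{OP}(\omega)$. ∎

**Proof of Corollary 1.** If $G$ is t-perfect, every feasible vector for $\mathrm{OP}$ is a convex combination of packings. Hence $\mathrm{OP}=\mathrm{IP}$ and the gap is zero. In each of the three uniform examples, $V$ is an obstruction of some rank $s$ and contains a packing of size $s$. Hence $s/N\le\mathrm{IP}\le\mathrm{TP}\le\mathrm{OP}\le s/N$. ∎

**Proof of Corollary 2.** Suppose that $\mathrm{TP}=\mathrm{FP}$. By Theorem 3, an optimizer $q$ of $\mathrm{OP}$ is then optimal for $\mathrm{FP}$. The odd cycle inequalities imply that $\{i:q_i=1/2\}$ induces a bipartite graph. Call its sides $Q_1$ and $Q_2$.

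Let $q'_i$ equal $1$, $1/2$ or $0$ according as $q_i$ is above, equal to or below $1/2$. Since hyperedges have size at most two, $q'$ is a fractional packing, and every constraint of $\mathrm{FP}$ that is tight at $q$ is tight at $q'$. Thus $q+\theta(q-q')$ is a fractional packing for small $\theta>0$. The optimality of $q$ then gives $\omega^Tq'\ge\omega^Tq$.

But $q'$ is the average of the two packings $\{i:q_i>1/2\}\cup Q_1$ and $\{i:q_i>1/2\}\cup Q_2$. Hence $\mathrm{IP}=\mathrm{FP}$. ∎

## C SUPPLEMENTARY MATERIAL FOR SECTION 5: THE TRANSDUCTION GAP CAN APPROACH $1/2-1/K$

### C.1 Proof of Theorem 4

**Lower bound.** By the finite minimax theorem, there is a random set $Q$ that cuts each edge with probability at least $\kappa=\kappa(G)$. Replace $Q$ by its complement with probability $1/2$. Each vertex now lies in $Q$ with probability $1/2$, and each edge lies inside $Q$ with probability at most $(1-\kappa)/2$.

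For an edge $e$ we have $c_e(\mathbb 1_Q)=\mathbb 1\{e\subseteq Q\}$, and for a singleton we have $c_e(\mathbb 1_Q)\le0$. For all $\omega$ and $\nu$, it follows that

$$
\mathbb E\,g(\nu,\mathbb 1_Q)\ge\frac12-\frac{1-\kappa}2=\frac\kappa2 .
$$

**Upper bound.** On a pairwise support, every edge is an overlap set. Let $\nu\in\Delta(E)$ attain $\kappa$, and set $\omega_i=\frac12\sum_{e\ni i}\nu_e$.

For $\varphi\in\mathbb Z^V$ and $e=\{i,j\}$, the integer $\varphi_i+\varphi_j-2c_e(\varphi)$ is at most $1$ by (6). It is therefore at most $0$ when $\varphi_i$ and $\varphi_j$ have the same parity. With $Q=\{i:\varphi_i\text{ is odd}\}$, we obtain

$$
g(\nu,\varphi)=\frac12\sum_{e=\{i,j\}}\nu_e\big(\varphi_i+\varphi_j-2c_e(\varphi)\big)\le\frac12\nu(\partial Q)\le\frac\kappa2 .
$$

If $G$ is edge-transitive, convexity and averaging over automorphisms show that the uniform $\nu$ attains $\kappa$. Then $\kappa=\mathrm{maxcut}(G)/|E|$. If $G$ is also regular, the corresponding $\omega$ is uniform. ∎

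### C.2 Proof of Theorem 5

**Upper bound.** We have $\mathrm{TP}\le\mathrm{FP}$, and $\mathrm{FP}$ is at most the maximum of $\omega^Tq$ subject to $0\le q\le1$ and the edge inequalities. That program has an optimizer with values in $\{0,1/2,1\}$ (Nemhauser and Trotter, 1974). Let $V_1$ and $V_{1/2}$ be the sets on which it equals $1$ and $1/2$.

The union of $V_1$ with the heaviest class within $V_{1/2}$ is a packing. Hence

$$
\mathrm{TP}-\mathrm{IP}\le\Big(\frac12-\frac1K\Big)\omega(V_{1/2})\le\frac12-\frac1K .
$$

**The graph.** Let $t=\lceil2\delta^{-2}\ln(1/\delta)\rceil$ and $V=\{0,1\}^t\times[K]$, with $N=|V|$. Join $(a,k)$ and $(a',k')$ when $k\ne k'$ and the Hamming distance between $a$ and $a'$ is at least $(1-\delta)t$. The three pairwise distances among any three cube points sum to at most $2t$. Since $\delta<1/3$, this graph $G=(V,E)$ is triangle-free.

**The distribution.** We adapt the graph realization of Gnecco Heredia et al. (2025).

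- For $p<\infty$, let $x_i\in\mathbb R^{E\sqcup V}$ have coordinate $1$ at each edge containing $i$, coordinate $(N-\deg i)^{1/p}$ at $i$, and $0$ elsewhere. For distinct $i,j$, the quantity $\|x_i-x_j\|_p^p$ is $2N-2$ if they are adjacent and $2N$ otherwise.
- For $p=\infty$, let the $j$-th coordinate of $x_i\in\mathbb R^V$ be $0$ if $j=i$, $1$ if $j$ is adjacent to $i$, and $2$ otherwise. Distinct points are at distance $1$ if they are adjacent and $2$ otherwise.

Rescale so that adjacent points are at distance $2\epsilon$. Two balls then meet exactly when their vertices are adjacent, and no three meet because $G$ is triangle-free. Give $(a,k)$ the label $k$, and let $\mu$ be uniform. The support is pairwise, with conflict graph $G$.

**Inductive accuracy.** Let $I$ be a packing, and let $\Lambda$ be the set of cube points $a$ such that $(a,k)\in I$ for at least two values of $k$. Then $|I|\le2^t+K|\Lambda|$.

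Any two points of $\Lambda$ are at distance less than $(1-\delta)t$, since otherwise $I$ would contain an edge. So, if $\Lambda$ is nonempty, it is at distance more than $\delta t$ from its antipodal image $\Lambda'$.

Let $f$ be the Hamming distance to $\Lambda$. It vanishes on $\Lambda$ and exceeds $\delta t$ on $\Lambda'$. Under the uniform measure on the cube, either $\Lambda\subseteq\{f\le\mathbb Ef-\delta t/2\}$ or $\Lambda'\subseteq\{f\ge\mathbb Ef+\delta t/2\}$. Since $f$ is $1$-Lipschitz, each of these two events has probability at most $e^{-\delta^2t/2}\le\delta$ (McDiarmid, 1989). As $|\Lambda|=|\Lambda'|$, we get $|\Lambda|\le\delta2^t$. Therefore $\mathcal A_1=\mathrm{IP}\le1/K+\delta$.

**Transductive accuracy.** Consider the $2t$ sets

$$
Q_{j,\beta}=\{(a,k):a_j=\beta\},\qquad j\in[t],\ \beta\in\{0,1\},
$$

each of weight $1/2$. Call an input $u$ *ambiguous* for $Q$ if $e(u)$ is an edge contained in $Q$. The two ends of an edge agree in at most $\delta t$ cube coordinates, so each input is ambiguous for at most $\delta t$ of the $2t$ sets. In any batch, some set $Q$ therefore has at most $\delta n/2$ ambiguous inputs.

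The classifier selects the first such set. It outputs the label of the vertex in $e(u)\cap Q$ when that vertex is unique, and class $1$ otherwise. Every example in $Q$ whose perturbed input is not ambiguous is labeled correctly.

Writing $\hat\omega$ for the empirical weights of the clean batch, we obtain

$$
\mathcal A_n\ge\mathbb E\min_{j,\beta}\hat\omega(Q_{j,\beta})-\frac\delta2\ge\frac12-\sqrt{\frac{\ln(2t)}{2n}}-\frac\delta2 .
$$

The last step is the maximal inequality for $2t$ centered sub-Gaussian variables with variance proxy $1/(4n)$. For $n\ge n_0=\lceil2\delta^{-2}\ln(2t)\rceil$, the right side is at least $1/2-\delta$. ∎
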